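# Probit and logit mixing probabilities in smooth mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing probabilities in smooth mixtures of regressions are usually multinomial logit or probit with linear indices. This paper proves that probit is the more economical of the two. Every logit mixture is approximated by a probit mixture with polynomially more components, uniformly in the parameters and in the number of covariates. Probit mixtures also attain adaptive minimax rates, up to logarithms, for smooth conditional densities. In the other direction there is an exponential barrier. For a probit mixture with $n$ components and $n$ normal covariates, logit mixtures need $\exp\{n^{\kappa+o(1)}\}$ components, where $\kappa\in(0,1)$ is the share of the probit errors in the variance of the latent utilities. Below this threshold the smallest Kullback–Leibler distance converges to $(\kappa-1-\log\kappa)/2$, which $n$ components already attain. The lower bound allows unbounded coefficients, polynomial means and arbitrary variance functions.

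## 1. Introduction

This paper compares the two standard models for mixing probabilities in smooth mixtures of regressions, also known as mixtures of experts [Jacobs et al. (1991)]. For a response $y\in R^d$ and covariates $x\in X\subset R^{d_x}$, such a mixture has the form

$$p(y|x,\mathcal M)=\sum_{k=1}^m\alpha_k(x)\,\phi(y,\mu_k(x),\sigma_k(x)),$$

where $\phi(y,\mu,\sigma)$ is the $N(\mu,\sigma^2I)$ density. Let $v_k(x)=a_k+b_k'x$. I call $\mathcal M$ a *logit mixture* if $\alpha_k=e^{v_k}/\sum_le^{v_l}$, and a *probit mixture* if

$$\alpha_k(x)=\Pr[\,v_k(x)+e_k\ge v_l(x)+e_l\text{ for all }l\,],\qquad e_l\ \text{i.i.d. }N(0,1).$$

Logit is the softmax gate of the machine learning literature. Probit is the specification of Geweke and Keane (2007).

Let $F$ be a distribution of $(y,x)$ with conditional density $f(y|x)$. The Kullback–Leibler (KL) and total variation distances between $F$ and $p(y|x,\mathcal M)\,dy\,F(dx)$ are denoted by $d_{\rm KL}(F,\mathcal M)$ and $d_{\rm TV}(F,\mathcal M)$. The symbols $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ refer to the standard normal distribution. Constants $C$ may change from line to line.

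Norets (2010) asked which specifications can approximate large classes of conditional densities, and how many components they need. He proved that logit mixtures approximate such classes in the KL distance, and reported that he could not obtain the analogous result for probit. The later approximation theory, including the adaptive rates of Norets and Pati (2017), has concentrated on logit and closely related weights. It is therefore natural to suspect that probit is the less flexible model. The results below show the opposite.

Section 2 converts any logit mixture into a probit mixture at a polynomial cost, which settles the question left open by Norets (2010). Section 3 shows that for smooth densities probit loses nothing in the exponent of the rate. Section 4 contains the main result: logit mixtures need exponentially many components to approximate a simple probit mixture, and both the exponent and the limiting error are found exactly. Section 5 relates the results to the literature, and Section 6 concludes.

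## 2. Probit approximation of logit

Logit is a random utility model with Gumbel errors. One could imitate it by copying each probit alternative $K$ times, since normal maxima are asymptotically Gumbel. That convergence has rate $1/\log K$ [Hall (1979)], which is too slow here. Giving the copies different intercepts makes the rate polynomial.

**Proposition 2.1.** *Let $m\ge2$, $\varepsilon\in(0,1)$, $K=\lceil(6m/\varepsilon)^{14}\rceil$ and $c=\{12\log(6m/\varepsilon)\}^{1/2}$. For $v\in R^m$ consider the probit model with alternatives $(j,k)$, $j\le m$, $k\le K$, and indices $(v_j-\log k)/c$. Let $P_j(v)$ be the total probability of the alternatives $(j,\cdot)$. Then*

$$\sup_{v\in R^m}\ \frac12\sum_{j=1}^m\Big|P_j(v)-\frac{e^{v_j}}{\sum_le^{v_l}}\Big|\le\varepsilon .$$

The proposition is proved in the Appendix. The intercepts are suggested by a known property of the Poisson process with exponential intensity: independent displacements of its points only shift its law [see Ruzmaikina and Aizenman (2005)].

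Attach the $j$th normal component of a logit mixture to all alternatives $(j,\cdot)$. The resulting probit mixture is within $\varepsilon$ of the logit mixture in total variation at every $x$. Its size does not depend on $d_x$ or on the coefficients.

**Corollary 2.1.** *If $X$ is bounded, every $F$ in the KL closure of logit mixtures is in the KL closure of probit mixtures with the same type of components. In particular, this holds for every $F$ covered by Proposition 4.1 of Norets (2010).*

*Proof.* The mixing probabilities of a given logit mixture are bounded below on $X$ by some $s>0$. Replacing them by $P_j$ with $\varepsilon<s$ increases $d_{\rm KL}$ by at most $-\log(1-\varepsilon/s)$. ∎

## 3. Approximation rates for probit

The polynomial cost in Proposition 2.1 would degrade a rate of convergence. When the dimensions are fixed and the density is smooth, this cost can be avoided.

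**Assumption 3.1.** There are $\beta>0$, $d_0\in[0,d_x]$ and $L\ge1$ such that:

1. $X\subset[0,1]^{d_x}$, and for every $s\in(0,1]$, $X$ can be covered by $Ls^{-d_0}$ balls of radius $s$.
2. $f(y|x)$ is a positive conditional density on $R^d\times[0,1]^{d_x}$. For every $a\ge1$, the Hölder norm of order $\beta$ of $\log f$ on $\{|y|\le a\}\times[0,1]^{d_x}$ is at most $La^L$.
3. $f(y|x)\le L\exp\{-|y|^{1/L}\}$.

Part 1 always holds with $d_0=d_x$. The distribution of $x$ on $X$ is unrestricted.

**Proposition 3.1.** *Under Assumption 3.1, for all large $m$ there is a probit mixture $\mathcal M$ with at most $m$ components and constant means and variances such that*

$$d_{\rm KL}(F,\mathcal M)\le m^{-2\beta/(d+d_0)}(\log m)^C .$$

*Moreover, $|a_k|$, $|b_k|$, $|\mu_k|$, $\sigma_k$ and $1/\sigma_k$ are at most $m^C$.*

The proof is in the Appendix. As in Norets (2010), steep linear indices first select a small cube containing $x$. On that cube, many mixing probabilities of very different sizes must be reproduced with small relative error, and probit has no product formula for doing this. Lemma A.1 shows that a bounded number of alternatives per component suffices to match all their Taylor polynomials exactly.

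For estimation, take probit mixtures with constant means and variances. Give $m$ the prior probability $2^{-m}$, and give all coordinates of $(a_k,b_k,\mu_k,\log\sigma_k)$ independent Cauchy priors. For an i.i.d. sample of size $T$, let $\hat p_T$ be the average of the posterior predictive conditional densities based on the first $0,1,\ldots,T-1$ observations.

**Corollary 3.1.** *Under Assumption 3.1, for all large $T$,*

$$E\,d_{\rm KL}(F,\hat p_T)\le T^{-2\beta/(2\beta+d+d_0)}(\log T)^C .$$

The prior does not involve $\beta$ or $d_0$. For $d_0=d_x$, the bound is the usual minimax rate up to the logarithmic factor.

## 4. Logit approximation of probit

From now on $d=1$, $d_x=n\to\infty$ and $x\sim\gamma=N(0,I_n)$. Fix an integer $q\ge1$. Let $\mathcal L(m)$ be the class of logit mixtures with at most $m$ components, in which the $\mu_k(x)$ are polynomials of degree at most $q$ and the $\sigma_k(x)$ are arbitrary positive measurable functions. No bounds are placed on any coefficients.

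The targets $F_n$ have $n$ well-separated components:

$$f_n(y|x)=\sum_{j=1}^nP_j(x)\,\phi(y,j\Delta,1),\qquad\Delta=n^{2q+3}.\tag{4.1}$$

Let $J$ denote the component that generates $y$. In the probit target,

$$J=\arg\max_j\{\sqrt{1-\kappa}\,x_j+\sqrt\kappa\,e_j\},\qquad\kappa\in(0,1).\tag{4.2}$$

**Proposition 4.1.** *Let $F_n$ be given by (4.1) and (4.2), and let $\varepsilon\in(0,\kappa)$.*

*(i) If $n\le m_n\le\exp\{n^{\kappa-\varepsilon}\}$, then*

$$\inf_{\mathcal M\in\mathcal L(m_n)}d_{\rm KL}(F_n,\mathcal M)\to\frac{\kappa-1-\log\kappa}2,\qquad
\inf_{\mathcal M\in\mathcal L(m_n)}d_{\rm TV}(F_n,\mathcal M)\to d_{\rm TV}\big(N(0,\kappa),N(0,1)\big).$$

*(ii) If $m_n\ge\exp\{n^{\kappa+\varepsilon}\}$, then both infima converge to zero.*

Thus increasing the number of logit components from $n$ to $\exp\{n^{\kappa-\varepsilon}\}$ gains nothing in the limit. For small $\kappa$, the limiting total variation distance is close to one.

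**Example 4.1.** The indices $v_j(x)=x_j$ correspond to $\kappa=1/2$. The threshold is $\exp\{n^{1/2+o(1)}\}$ components. Below it, the limiting distances are about $0.097$ (KL) and $0.166$ (total variation).

The lower bound follows from a general restriction on logit mixtures. For a density $h$ on $R$ and $c_n\ge0$, let $H_n$ be the following distribution of $(x,J)$. The index $J$ is uniform on $\{1,\ldots,n\}$. Given $J$, the coordinates of $x$ are independent, $x_J-c_n$ has density $h$, and the others are standard normal.

**Proposition 4.2.** *Let $F_n$ be of the form (4.1), and suppose that the total variation distance between the law of $(x,J)$ and $H_n$ tends to zero. If*

$$n^{-1}e^{c_n^2/2+Lc_n}\log m_n\to0\quad\text{for every }L>0,\tag{4.3}$$

*then, for $d_*=d_{\rm KL}$ and for $d_*=d_{\rm TV}$,*

$$\liminf_n\inf_{\mathcal M\in\mathcal L(m_n)}d_*(F_n,\mathcal M)\ge\inf_\Lambda d_*(h,\Lambda*\phi),$$

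*where $\Lambda$ ranges over probability measures on $R$.*

In words, a logit mixture of this size can shift the distribution of the selected covariate but cannot make it narrower. Under (4.2), the variance of $x_J$ tends to $\kappa<1$, and this accounts for the limits in Proposition 4.1.

Both propositions are proved in the Appendix. The mechanism is as follows. Given a logit component $k$, the density of $x$ relative to $\gamma$ is proportional to $e^{v_k(x)}/Z(x)$, where $Z=\sum_le^{v_l}$. Its curvature on the log scale comes only from $Z$, which all components share. If component $k$ reduces the variance of one covariate, an independent second draw from the same mixing probabilities must therefore reduce it too, by an amount that Lemma A.3 quantifies. That draw carries at most $\log m$ units of information about $x$, so it cannot do this for many covariates.

Norets (2010) suggested that polynomial terms in the logit indices could save components. The saving can be exponential.

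**Corollary 4.1.** *For the target (4.1)–(4.2), a mixture of $n$ components with quadratic logit indices attains $d_{\rm KL}\to0$.*

Proposition 4.2 also gives the exact limiting error for every rule that weights the covariates separately.

**Corollary 4.2.** *In (4.1) let $P_j(x)=g(x_j)/\sum_ig(x_i)$, where $g>0$ and $\int g\phi=1$. If $m_n/n\to\infty$ and $\log m_n=o(n)$, then*

$$\inf_{\mathcal M\in\mathcal L(m_n)}d_{\rm TV}(F_n,\mathcal M)\to\inf_\Lambda d_{\rm TV}(g\phi,\Lambda*\phi).$$

*The limit is zero if and only if $g(t)=\int e^{bt}\nu(db)$ almost everywhere for a nonnegative measure $\nu$.*

## 5. Comparison with earlier work

Jiang and Tanner (1999) and Mendes and Jiang (2012) derive rates for mixtures of experts when the target belongs to an exponential family. Norets (2010) and Nguyen et al. (2021) prove denseness in nonparametric classes.

The result closest to Section 3 is that of Norets and Pati (2017). They obtain adaptive minimax posterior contraction, up to logarithms, for logit mixtures under conditions different from Assumption 3.1. Their proof represents a logit mixture as the conditional density of a joint normal mixture, which is not available for probit. Proposition 3.1 gives the same exponent for probit and replaces $d_x$ by $d_0$. The bias correction in its proof is a variant of those in Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013).

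McFadden and Train (2000) show that averages of logit models approximate random utility models; see also Chang, Narita and Saito (2022). I use their idea for Proposition 4.1(ii). Part (i) shows that such an average cannot be replaced by a single logit of comparable size.

Boix-Adserà and Rigollet (2025) prove an exponential separation between hard-routed mixtures with different numbers of active experts. They also use the fact that conditioning a normal vector on a large set preserves most of its variance. Their bounds concern regression functions on the cells of a partition. Section 4 concerns smooth mixing probabilities and densities, and it determines the limiting error and the threshold exponent. I am not aware of earlier bounds that compare the sizes of probit and logit mixtures.

## 6. Discussion

The results have three implications for applied work.

First, approximation theory gives no reason to prefer logit to the probit specification of Geweke and Keane (2007). Probit attains the same rates on smooth classes, up to logarithms, and its cost on any logit target is at most polynomial.

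Second, with many covariates the choice can matter a great deal. The target in Proposition 4.1 is a probit mixture with $O(n^2)$ parameters. An estimator that returns a logit mixture with no more components than observations cannot be consistent for it with $\exp\{n^{\kappa-\varepsilon}\}$ or fewer observations.

Third, polynomial means and flexible variances do not remove this difficulty, while quadratic indices do.

The lower bound uses normal covariates and a growing number of separated components. It does not say that logit is inefficient for typical applications. I have not tried to optimize the exponent 14 in Section 2 or the logarithmic factors in Section 3.

## Appendix

### Proof of Proposition 2.1

Put $\delta=\varepsilon/(6m)\le1/12$, so that $e^{c^2}=\delta^{-12}$ and $K\ge\delta^{-14}$. The winning group maximizes $v_j+\xi_j$, where the variables

$$\xi_j=\max_{k\le K}(ce_{jk}-c^2/2-\log k)$$

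are i.i.d. Fix $|t|\le\log(1/\delta)$ and let $W=\exp\{ce_{11}-c^2/2-t\}$. Then $\Pr(\xi_j\le t)=\prod_{k\le K}[1-\Pr(W>k)]$, and

$$0\le W-\sum_{k\le K}1\{W>k\}\le W^{1/2}+W^2/K .$$

We have $EW=e^{-t}$, $EW^{1/2}=e^{-t/2-c^2/8}\le\delta\min(1,e^{-t})$ and $EW^2/K\le\delta e^{-t}$. Hence each $\Pr(W>k)$ is at most $\delta$, and their sum lies between $(1-2\delta)e^{-t}$ and $e^{-t}$. It follows that

$$e^{-t-3\delta}\le-\log\Pr(\xi_j\le t)\le e^{-t+3\delta}.$$

Couple each $\xi_j$ with a standard Gumbel variable $G_j$ by the quantile transformation. Then $|\xi_j-G_j|\le3\delta$ whenever $|G_j|\le\log(1/\delta)-3\delta$. This condition fails with probability at most $2e^{3\delta}\delta\le3\delta$.

The maximizer of $v_j+G_j$ has the logit distribution. It leads by more than $6\delta$ with probability

$$\sum_j\frac{e^{v_j-6\delta}}{e^{v_j-6\delta}+\sum_{l\ne j}e^{v_l}}\ge e^{-6\delta}.$$

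The two maximizers therefore differ with probability at most $6\delta+3m\delta\le\varepsilon$. ∎

### Proof of Proposition 3.1

Let $\sigma\to0$, $\ell=\log(1/\sigma)$, $r=\lceil\beta\rceil-1$ and $A=4\beta+d$. In this proof, $a\lesssim b$ means $a\le C\ell^Cb$. It suffices to construct a model with $m\lesssim\sigma^{-d-d_0}$, $d_{\rm KL}\lesssim\sigma^{2\beta}$ and parameters bounded by $\sigma^{-C}$.

If $f(y|x)\ge\sigma^{2A}$, then $|y|\lesssim1$ by part 3 of the assumption. By part 2, there is $\delta=\ell^{-C}$ such that, uniformly over these points $z=(y,x)$,

$$\zeta\mapsto f(z+\delta\zeta)/f(z)-1\quad\text{has Hölder norm }o(1)\text{ on }|\zeta|\le2.\tag{A.1}$$

Here and below, covariate arguments are restricted to $[0,1]^{d_x}$.

Partition $R^{d_x}$ into a grid of cubes with side $\sigma$. Let $X_0$ be the set of points within $\sigma^{2\beta+1}$ of a cube boundary. By averaging over translations, the grid can be placed so that $F(X_0)\le C\sigma^{2\beta}$. At most $C\sigma^{-d_0}$ cubes meet $X$. For each such cube $B$, pick $x_B\in B\cap X$.

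*Step 1: an infeasible model on $B$.* Choose finitely many $z_i\in R^d$ and $c_i\in R$ such that

$$\sum_ic_i\int Q(z_i+z)\phi(z,0,1)\,dz=Q(0)\tag{A.2}$$

for all polynomials $Q$ of degree at most $r$. This is possible because normal convolution is invertible on these polynomials. In particular, $\sum_ic_i=1$.

Let $\mu_j$, $j\ge1$, be the points of the lattice $(\sigma/\ell)\mathbb Z^d$ with $f(\mu_j|x_B)\ge\sigma^{2A}$. Their number is $\lesssim\sigma^{-d}$. Define $g_0=\sigma^{2A}$ and

$$g_j(x)=(\sigma/\ell)^d\sum_ic_if(\mu_j+\sigma z_i|x),\qquad
\tilde p(y|x)=g_0\phi(y,0,1)+\sum_{j\ge1}g_j(x)\phi(y,\mu_j,\sigma).$$

By (A.1), in the Hölder norm on $|u|\le1$,

$$\frac{g_j(x_B+\delta u)}{(\sigma/\ell)^df(\mu_j|x_B)}=1+o(1).\tag{A.3}$$

So on $B\cap X$ the $g_j$ are positive and $\sum_jg_j\lesssim1$.

Fix $x\in B\cap X$ and let $G_x=\{y:f(y|x)\ge\sigma^A\}$. The terms with $|\mu_j-y|>\ell\sigma$ contribute less than any power of $\sigma$ to $\tilde p$, both pointwise and after integration over $y$.

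For $y\in G_x$, every lattice point within $\ell\sigma$ of $y$ is one of the $\mu_j$, by (A.1). In these terms replace $f(\cdot|x)$ by its Taylor polynomial of degree $r$ at $y$. The error is $\lesssim\sigma^\beta f(y|x)$. By Poisson summation and the normal tail bound, the resulting sum differs from the corresponding integral by $O(e^{-\ell^2/4})f(y|x)$. By (A.2), the integral equals $f(y|x)$.

For $y\notin G_x$, the terms with $|\mu_j-y|\le\ell\sigma$ contribute at most $Cf(y|x)$, again by (A.1). Also,

$$\int_{G_x^c}(1+|y|^2)f\,dy\le\sigma^{A/2}\int(1+|y|^2)f^{1/2}dy\le C\sigma^{2\beta}.\tag{A.4}$$

Consequently,

$$\sup_{G_x}|\tilde p/f-1|\lesssim\sigma^\beta,\qquad\int_{G_x^c}\tilde p\,dy\lesssim\sigma^{2\beta},\qquad\tilde p\ge\tfrac12\sigma^{2A}\phi(y,0,1).\tag{A.5}$$

In particular, $|\sum_jg_j(x)-1|\lesssim\sigma^\beta$. Put $\pi_j=g_j/\sum_lg_l$ for $j\ge0$.

*Step 2: a probit model on $B$.* By (A.3), the Taylor polynomials of $u\mapsto\pi_j(x_B+\delta u)$ satisfy the conditions of Lemma A.1 with $N=\sigma^{-d}$. The lemma gives a probit model with $\lesssim\sigma^{-d}$ alternatives whose group probabilities satisfy $|P_j/\pi_j-1|\lesssim\sigma^\beta$ on $B\cap X$. Its indices are $\lesssim1$ in absolute value on all of $X$.

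*Step 3: combining the cubes.* Pool the alternatives of all cubes. To each index of cube $B$, with center $\bar x_B$, add $\sigma^{-2\beta-3}(2\bar x_B'x-|\bar x_B|^2)$. This term is largest for the cube containing $x$.

If $x\notin X_0$, it is largest by at least $2/\sigma$. An alternative from another cube then wins with probability smaller than any power of $\sigma$, so the density $p$ of the pooled model satisfies (A.5). Integrate $f\log(f/p)-f+p$ over $y$. On $G_x$ the integrand is at most $Cf\,(p/f-1)^2$. On $G_x^c$ it is at most $C(\ell+|y|^2)f+p$. By (A.4) and (A.5), the conditional KL distance is $\lesssim\sigma^{2\beta}$.

If $x\in X_0$, an alternative carrying $\phi(y,0,1)$ has an index within $C\ell^C$ of the largest one. All other errors are below $\sqrt{2\log(2m)}$ with probability at least $1/2$, so this alternative wins with probability at least $\exp\{-C\ell^C\}$. The conditional KL distance is then $\lesssim1$. Since $F(X_0)\le C\sigma^{2\beta}$, the proposition follows. ∎

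### Proof of Corollary 3.1

Let $\Pi$ be the prior. For any set $S$ of models, the chain rule and Jensen's inequality give the bound of Barron (1987),

$$E\,d_{\rm KL}(F,\hat p_T)\le\sup_{\mathcal M\in S}d_{\rm KL}(F,\mathcal M)-T^{-1}\log\Pi(S).$$

The gradient of a probit $\log\alpha_k$ with respect to $v$ is $E[e\mid k\text{ wins}]$. Its norm is at most $\{2\log(1/\alpha_k)\}^{1/2}$, and $\alpha_k\ge2^{-m}\bar\Phi(2\max_l|v_l|)$. Hence, within unit distance of the parameters in Proposition 3.1, $\log p(y|x)$ is Lipschitz in the parameters with constant $m^C(1+|y|^2)$.

Let $S$ be a box around these parameters with side $m^{-C'}$, for a large $C'$. Then $-\log\Pi(S)\le Cm\log m$, and $d_{\rm KL}\le2m^{-2\beta/(d+d_0)}(\log m)^C$ on $S$. Take $m=\lceil T^{(d+d_0)/(2\beta+d+d_0)}\rceil$. ∎

### Proof of Proposition 4.2

Write $c=c_n$. Fix a sequence of models in $\mathcal L(m_n)$, and pass to a subsequence along which the distance tends to its lower limit. Let $Q$ be the model's distribution of $(x,k,y)$, where $k$ is the component. The law $\nu_k$ of $x$ given $k$ is log-concave.

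I use Theorem 8 of Carbery and Wright (2001): for a log-concave probability measure $\nu$ and a nonzero polynomial $g$ of degree at most $q$,

$$\nu(|g|\le t)\le Cq\,\big(t/\|g\|_{L^2(\nu)}\big)^{1/q},\tag{A.6}$$

where $C$ is an absolute constant.

*Step 1: each component serves one mode.* Let $\hat J=j$ if $|y-j\Delta|\le n$ for some $j\in\{1,\ldots,n\}$, and $\hat J=0$ otherwise. Let $j(k)$ minimize $\|\mu_k-j\Delta\|_{L^2(\nu_k)}$ over $j$.

For $j\ne j(k)$ this norm is at least $\Delta/2$, so (A.6) gives $\nu_k(|\mu_k-j\Delta|\le n^3)\le Cn^{-2}$. If $|\mu_k(x)-j\Delta|>n^3$, then $Q(\hat J=j\mid x,k)\le Cn^{-2}$, because $\phi(y,\mu,\sigma)\le1/|y-\mu|$ for every $\sigma$. Summing over $j$,

$$Q(\hat J\notin\{0,j(k)\})\le C/n.\tag{A.7}$$

*Step 2: two draws carry little information about most covariates.* Let $a$ be a pair of independent draws from $\alpha(x)$. Under $\gamma$ the covariates are independent, so the mutual informations $I_j=I(x_j;a)$ satisfy $\sum_jI_j\le2\log m_n$.

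Let $\gamma_j$ be $\gamma$ with the $j$th coordinate shifted by $c$. Under $x\sim\gamma_j$, put $M_j=E[x_j-c\mid a]$ and $\eta_j=EM_j^2$.

The law of $a$ given $x_j=t$ is the same under $\gamma$ and $\gamma_j$. Let $\delta_j(t)\le2$ be its $\ell^1$ distance from the marginal law of $a$ under $\gamma$. Pinsker's inequality gives $\int\delta_j^2\phi\le2I_j$. Splitting the next integral at $c+L$,

$$\zeta_j:=\int\delta_j(t)^2\phi(t-c)\,dt\le4\bar\Phi(L)+2e^{c^2/2+Lc}I_j .$$

Since $\int(t-c)\phi(t-c)\,dt=0$,

$$E|M_j|\le\int|t-c|\,\delta_j(t)\phi(t-c)\,dt\le\zeta_j^{1/2}.$$

Also $EM_j^4\le3$, so Hölder's inequality gives $\eta_j\le(3\zeta_j)^{1/3}$. Average over $j$, use (4.3), and let $L\to\infty$. This shows that $\bar\eta=n^{-1}\sum_j\eta_j\to0$.

Choose $D=D_n\to\infty$ so slowly that $D^2\bar\eta\to0$, and put $R=(\log D)^{1/4}$.

*Step 3: the selected covariate under the model.* Define

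$$S_j=\Big\{k:j(k)=j,\ \int(x_j-c)^2d\nu_k\le R^2\Big\},\qquad
\rho_j(x)=n\,e^{-cx_j+c^2/2}\sum_{k\in S_j}\alpha_k(x).$$

Then $\sum_{k\in S_j}\alpha_k\,d\gamma=n^{-1}\rho_j\,d\gamma_j$. Therefore

$$\frac1n\sum_j\int\rho_j\,d\gamma_j\le1,\qquad\frac1n\sum_j\int\big(1+(x_j-c)^2\big)\rho_j\,d\gamma_j\le1+R^2.\tag{A.8}$$

Take a Borel function $w:\mathbb R\to[0,1]$ that vanishes outside some $[-B,B]$. Define

$$W(y,x)=w(x_{\hat J}-c)\,1\{\rho_{\hat J}(x)\le D\},$$

with $W=0$ when $\hat J=0$. If $k\notin S_{j(k)}$, then (A.6) with $q=1$ gives $\nu_k(|x_{j(k)}-c|\le B)\le CB/R$. Together with (A.7), this yields

$$E_QW\le\frac1n\sum_j\int w(x_j-c)1\{\rho_j\le D\}\rho_j\,d\gamma_j+o(1).$$

Apply Lemma A.4 to each term after translating $x_j$ by $c$. The quantity $\eta(Z^2)$ in that lemma is $\eta_j$. By (A.8), there is a measure $\Lambda_n$ of mass at most one, not depending on $w$, such that

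$$E_QW\le\int w\,(\Lambda_n*\phi)+8D^2\bar\eta+\frac{11(1+R^2)}{\log D}+o(1).$$

All the error terms tend to zero. Pass to a further subsequence along which $\Lambda_n$ converges vaguely, and enlarge the limit to a probability measure $\Lambda$. Since $w*\phi$ is continuous and vanishes at infinity,

$$\limsup E_QW\le\int w\,(\Lambda*\phi).\tag{A.9}$$

By scaling, (A.9) holds for every bounded $w\ge0$ with compact support.

*Step 4: the selected covariate under the target.* Let $H_n^0$ denote $H_n$ with $h=\phi$. By (A.8) and Markov's inequality, $H_n^0(\rho_J>D)\le1/D$. The density of $H_n$ relative to $H_n^0$ is $(h/\phi)(x_J-c)$, so

$$H_n(\rho_J>D)\le D^{-1/2}+\int_{\{h>D^{1/2}\phi\}}h\to0.$$

Under the target, $\hat J=J$ with probability tending to one. Hence the law of $W$ under $F_n$ converges in total variation to the law of $w(\xi)$, where $\xi$ has density $h$.

*Step 5: conclusion.* For $w\le1$ we obtain $\liminf d_{\rm TV}\ge\int w\,(h-\Lambda*\phi)$. The supremum over $w$ is $d_{\rm TV}(h,\Lambda*\phi)$.

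For the KL distance and any $\theta>0$, the variational inequality for relative entropy gives

$$d_{\rm KL}\ge E_{F_n}\log(\theta+W)-\log(\theta+E_QW).$$

Take $w=\min\{h/(\Lambda*\phi),B\}1_{[-B,B]}$. By (A.9) and Step 4, $\liminf d_{\rm KL}\ge\int h\log(\theta+w)-\log(1+\theta)$. Let $B\to\infty$ and then $\theta\to0$. ∎

### Proof of Proposition 4.1

Put $u_j=\sqrt{1-\kappa}\,x_j+\sqrt\kappa\,e_j$, $U=\max_ju_j$ and $c=\sqrt{1-\kappa}\,EU$. Let $h$ be the $N(0,\kappa)$ density. I use the standard facts $EU\sim\sqrt{2\log n}$ and $\operatorname{Var}U\to0$. They give

$$e^{c^2/2+Lc}=n^{1-\kappa+o(1)}\quad\text{for every }L.\tag{A.10}$$

*The law $P$ of $(x,J)$ is close to $H_n$.* The index $J$ is uniform and independent of $U$. Given $(J,U)$, the coordinates of $x$ are independent and $x_J\sim N(\sqrt{1-\kappa}\,U,\kappa)$. The other coordinates have law $\lambda_U$, where $\lambda_t$ is the law of $x_1$ given $u_1<t$. By convexity,

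$$d_{\rm KL}(P,H_n)\le\frac{1-\kappa}{2\kappa}\operatorname{Var}U+nE\,d_{\rm KL}(\lambda_U,\phi).$$

The density of $\lambda_t$ relative to $\phi$ is $\Pr(u_1<t|x_1)/\Phi(t)$. Hence $d_{\rm KL}(\lambda_t,\phi)\le\psi(t)$, where $\psi=-\log\Phi$. Let $u_1'$ be a copy of $u_1$ that is independent of it given $x_1$. Bounding the KL distance by the $\chi^2$ distance,

$$d_{\rm KL}(\lambda_t,\phi)\le\frac{\Pr(u_1>t,\,u_1'>t)}{\Phi(t)^2}\le\frac{\bar\Phi\big(t\sqrt{2/(2-\kappa)}\big)}{\Phi(t)^2}=o(\psi(t)),\qquad t\to\infty .$$

The variable $n\psi(U)$ is standard exponential, and $U\to\infty$ in probability. By dominated convergence,

$$d_{\rm KL}(P,H_n)\to0.\tag{A.11}$$

*Lower bounds in (i).* By (A.10) and (A.11), Proposition 4.2 applies. Both of its infima are attained at $\Lambda=\delta_0$. For total variation, the set $\{h>\phi\}$ is a symmetric interval, and shifting $\phi$ lowers its probability. For KL, Jensen's inequality gives

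$$\int h\log\frac{\Lambda*\phi}\phi\le\log\int e^{-(1-\kappa)b^2/2}\Lambda(db)\le0 .$$

*Upper bounds in (i).* Use the components in (4.1) with the logit probabilities

$$s_j(x)=\frac{e^{cx_j-c^2/2}}{nS(x)},\qquad S(x)=\frac1n\sum_ie^{cx_i-c^2/2}.$$

It suffices to bound the distances between the laws of $(x,J)$. The density of $H_n$ relative to $\gamma$ and counting measure is $H_j(x)=h(x_j-c)/(n\phi(x_j))$. Thus

$$E_P\log\frac{P_J}{s_J}=d_{\rm KL}(P,H_n)+E_P\log\frac h\phi(x_J-c)+E\log S .$$

The first term tends to zero. The second tends to $(\kappa-1-\log\kappa)/2$, because $E(x_J-c)^2\to\kappa$. The third is nonpositive, because $ES=1$.

For total variation, note that $H_n^0$ has conditional probabilities $s_j$ and marginal $S\,d\gamma$. The distance is therefore at most $o(1)+d_{\rm TV}(h,\phi)+E|S-1|$. Truncating the summands of $S$ at $x_i\le c+L$ gives

$$E|S-1|\le2\bar\Phi(L)+\big(e^{c^2/2+Lc}/n\big)^{1/2}.$$

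So $E|S-1|\to0$ by (A.10).

*Part (ii).* We may assume $\varepsilon<1-\kappa$. Let $T=\lceil n^{\kappa+3\varepsilon/4}\rceil$ and $\theta=1/\log n$. Draw error vectors $e^1,\ldots,e^T$ independently of $(x,J)$. Let $\hat P_j(x)$ be the fraction of them for which $j$ wins in (4.2), and put $\hat s_j=(1-\theta)\hat P_j+\theta/n$.

Set $p_0=n^{-\kappa-\varepsilon/2}$ and $t=\{2(1-\kappa-\varepsilon/4)\log n\}^{1/2}$. Then

$$\Pr(P_J(x)<p_0)\le\Pr(x_J<t)+p_0n\bar\Phi(t)\le e^{-(c-t)^2/2}+n^{-\varepsilon/4}.$$

The last step uses Gaussian concentration: $x_J$ is distributed as $\sqrt{1-\kappa}\,U$ plus an independent $N(0,\kappa)$ variable, which is a 1-Lipschitz function of standard normals with mean $c$. By Chebyshev's inequality,

$$\Pr\big(\hat P_J<(1-\theta)P_J,\ P_J\ge p_0\big)\le(\theta^2Tp_0)^{-1}.$$

All these bounds are $O(n^{-b})$ for some $b>0$. Hence

$$E\log(P_J/\hat s_J)\le-2\log(1-\theta)+O(n^{-b})\log(n/\theta)\to0 .$$

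Fix values of $e^1,\ldots,e^T$ for which this bound holds.

Now form a logit mixture whose components are indexed by $(j_1,\ldots,j_T,j)\in\{1,\ldots,n\}^{T+1}$. Each has density $\phi(y,j\Delta,1)$ and linear index

$$R\sum_{i\le T}\big(\sqrt{1-\kappa}\,x_{j_i}+\sqrt\kappa\,e^i_{j_i}\big)+\log\Big[(1-\theta)\frac{\#\{i:j_i=j\}}T+\frac\theta n\Big].$$

The total weight on $\phi(y,j\Delta,1)$ is at least $\theta/n$, and it tends to $\hat s_j(x)$ almost everywhere as $R\to\infty$. By bounded convergence, $R$ can be chosen for each $n$ so that $d_{\rm KL}\to0$. The number of components is $n^{T+1}\le\exp\{n^{\kappa+\varepsilon}\}$ for large $n$. Pinsker's inequality gives the claim for $d_{\rm TV}$. ∎

### Proof of Corollary 4.1

The function $\log H_j(x)$ is quadratic in $x_j$. With mixing probabilities $H_j/\sum_iH_i$, the KL distance is at most $d_{\rm KL}(P,H_n)+E\log\sum_iH_i$. The first term tends to zero by (A.11). The second is nonpositive by Jensen's inequality. ∎

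### Proof of Corollary 4.2

Take $c_n=0$ and $h=g\phi$. Then $H_n$ has conditional probabilities $P_j$, and its marginal density relative to $\gamma$ is $n^{-1}\sum_ig(x_i)$. This tends to one in $L^1$, so Proposition 4.2 gives the lower bound.

If $\Lambda$ has finite support, then $\tilde g=(\Lambda*\phi)/\phi$ is a finite sum of exponentials. Replacing $g$ by $\tilde g$ gives a logit mixture with $O(n)$ components. By the same $L^1$ convergence, its distance from $F_n$ is at most $d_{\rm TV}(g\phi,\Lambda*\phi)+o(1)$. Finitely supported measures suffice in the infimum, which proves the upper bound.

If the infimum is zero, a vague limit $\Lambda$ of a minimizing sequence satisfies $g\phi=\Lambda*\phi$ almost everywhere. This identity is equivalent to the stated representation with $\nu(db)=e^{-b^2/2}\Lambda(db)$. ∎

### Lemmas

**Lemma A.1.** *Fix $d_x$, $r\ge0$ and $A_0$. For $N\to\infty$, let $\pi_j(u)$, $u\in R^{d_x}$, be at most $N^{1+o(1)}$ polynomials of degree at most $r$ with $\sum_j\pi_j\equiv1$. Suppose that, uniformly in $j$, $N^{-A_0}\le\pi_j(0)\le N^{-1+o(1)}$ and the coefficients of $\pi_j/\pi_j(0)-1$ are $o(1)$.*

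*Then, for large $N$, there is a probit model with $(r+1)^{d_x}$ alternatives for each $j$, intercepts $O(\sqrt{\log N})$ and bounded slopes, whose group probabilities satisfy*

$$|P_j(u)-\pi_j(u)|\le C\pi_j(0)|u|^{r+1},\qquad|u|\le1 .$$

*Proof.* Put $w_j=\pi_j(0)$ and $\omega=\sqrt{2\log N}$. Define $t_j>0$ by $\phi(t_j)/t_j=w_j$, and let $\theta_j=t_j/\omega$. Then $1-o(1)\le\theta_j\le C$. The indices with $\theta_j>1+\epsilon$ have total weight at most $N^{1+o(1)-(1+\epsilon)^2}$, so

$$\sum_jw_j|\theta_j-1|\to0.\tag{A.12}$$

*An asymptotic formula.* Give alternative $i=(j,k)$ the index $v_i(u)=-t_j+z_i(u)/t_j$, where the $z_i$ are affine with uniformly bounded coefficients. Let $W(u)=\sum_{j,k}w_je^{z_{jk}(u)}$, which is bounded above and away from zero on $|u|\le1$. Integrating over the winning utility $s/\omega$,

$$\frac{\alpha_i(u)}{w_j}=\int\theta_j\exp\Big\{z_i-\theta_js-\tfrac12\Big(\frac s\omega-\frac{z_i}{t_j}\Big)^2-\Psi_i(s,u)\Big\}ds,$$

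where $\Psi_i=\sum_{l\ne i}\psi(s/\omega-v_l(u))$ and $\psi=-\log\Phi$.

By Mills' ratio and (A.12), $\Psi_i=W(u)e^{-s}+o(1)$ uniformly for bounded $s$. The function $\Psi_i$ is nonnegative and convex in $s$. Taking a chord between two fixed, sufficiently negative values of $s$ shows that $\exp\{-\theta_js-\Psi_i/2\}\le Ce^{-|s|/2}$ for all $s$ and large $N$.

Next, $\lambda=-\psi'=\phi/\Phi$ satisfies $\lambda'(a)=-\lambda(a)(a+\lambda(a))$ and $\lambda(a)\le C(1+|a|)\min\{1,\psi(a)\}$. By induction, $|\psi^{(p)}(a)|\le C_p(1+|a|)^p\psi(a)$. Here $|s/\omega-v_l|\le C\omega(1+|s|)$ and $|\nabla v_l|\le C/\omega$. So the derivatives of $\Psi_i$ of order $p$ in $u$ are at most $C(1+|s|)^p\Psi_i$.

The derivatives of the integrand up to order $r+1$ are therefore dominated by $C(1+|s|)^{r+1}e^{-|s|/2}$. It follows that $\alpha_i/w_j$ is bounded in $C^{r+1}$ on $|u|\le1$, and that

$$\alpha_i(u)/w_j=\Gamma(1+\theta_j)\,e^{z_i(u)}W(u)^{-\theta_j}+o(1).\tag{A.13}$$

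This holds uniformly in $i$, $u$ and the coefficients. By interpolation with the $C^{r+1}$ bound, it holds in $C^r$.

*Matching the Taylor polynomials.* Write $[g]$ for the Taylor polynomial of degree $r$ of $g$ at zero. Let $b_k$ and $\varpi_k>0$ be the nodes and weights of the product Gauss–Hermite rule for $N(0,I)$ with $r+1$ nodes per axis. Then $[\sum_k\varpi_ke^{b_k'u}]=[e^{|u|^2/2}]$. The $[e^{b_k'u}]$ span the polynomials of degree at most $r$, since no such nonzero polynomial vanishes at all the nodes.

Hence there is $\epsilon_0\in(0,1/2)$ with the following property. For any polynomial $\xi_j$ of degree at most $r$ with coefficients bounded by $\epsilon_0$, there are $c_{jk}\in[\varpi_k/2,2\varpi_k]$, affine in $\xi_j$, such that

$$\Big[\sum_kc_{jk}e^{\sqrt{\theta_j}\,b_k'u}\Big]=\big[e^{\theta_j|u|^2/2}(1+\xi_j)\big].$$

Take $z_{jk}=\log\{c_{jk}/\Gamma(1+\theta_j)\}+\sqrt{\theta_j}\,b_k'u$, and put $\bar\xi=\sum_jw_j\xi_j$. By (A.12), $[W]=[e^{|u|^2/2}(1+\bar\xi)]+o(1)$. By (A.13),

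$$E_j(\xi):=\big[(P_j/\pi_j)(1+\bar\xi)^{\theta_j}\big]-1-\xi_j=o(1)$$

uniformly in $j$ and $\xi=(\xi_j)$. For large $N$, the continuous map $\xi\mapsto-E(\xi)$ sends the cube of admissible $\xi$ into itself. By Brouwer's theorem it has a fixed point, at which $[P_j]=[\pi_j(1+\bar\xi)^{-\theta_j}]$.

Summing over $j$ gives $[\sum_j\pi_j\{(1+\bar\xi)^{-\theta_j}-1\}]=0$. At $u=0$ this forces $\bar\xi(0)=0$. If $\bar\xi\ne0$, its lowest homogeneous part would appear on the left multiplied by $-\sum_jw_j\theta_j\ne0$. Thus $\bar\xi=0$ and $[P_j]=\pi_j$. The $C^{r+1}$ bound completes the proof. ∎

The next lemma collects two known facts, with proofs for completeness. The first is a variational form of the representation of Helffer and Sjöstrand (1994), and its density argument is that of Cordero-Erausquin, Fradelizi and Maurey (2004). The second is a Stein kernel bound; see Saumard (2019) and Courtade and Fathi (2020) for related results.

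**Lemma A.2.** *Let $\nu$ be a probability measure on $R^n$ with density proportional to $e^{-|x|^2/2-V(x)}$, where $V$ is smooth and convex with bounded gradient. Let $\iota$ be the first coordinate vector. Then*

$$1-\operatorname{Var}_\nu x_1=\inf_{u\in C_c^\infty(R^n,R^n)}E_\nu\big[\,|u-\iota|^2+\|\nabla u\|^2+u'(\nabla^2V)u\,\big],\tag{A.14}$$

*where $\|\cdot\|$ is the Frobenius norm. Moreover, the law of $x_1$ is within $2(1-\operatorname{Var}_\nu x_1)$ of $N(E_\nu x_1,1)$ in total variation.*

*Proof.* Let $\mathcal Du=u'(x+\nabla V)-\operatorname{div}u$. Integration by parts gives $E\mathcal Du=0$, $E[x_1\mathcal Du]=Eu_1$ and

$$E(\mathcal Du)^2=E\Big[|u|^2+u'(\nabla^2V)u+\sum_{i,j}\partial_iu_j\,\partial_ju_i\Big].$$

So the expectation in (A.14) is at least $1-\operatorname{Var}x_1+E(x_1-Ex_1-\mathcal Du)^2$, with equality if $u$ is a gradient.

It remains to show that the functions $\mathcal D\nabla\varphi$, $\varphi\in C_c^\infty$, are dense among the mean-zero functions in $L^2(\nu)$. A function $g$ orthogonal to all of them is smooth by elliptic regularity and solves $\mathcal D\nabla g=0$. Then $E|\nabla(\chi g)|^2=E[g^2|\nabla\chi|^2]$ for every $\chi\in C_c^\infty$. Taking cutoffs $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $g$ is constant. This proves (A.14).

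By Prékopa's theorem, $\xi=x_1-Ex_1$ has density $p(t)=e^{-t^2/2-V_1(t)}$ with $V_1$ convex. Let $\tau(t)=p(t)^{-1}\int_t^\infty sp(s)\,ds$. Then $E[\xi g(\xi)]=E[\tau(\xi)g'(\xi)]$ for Lipschitz $g$, and $E\tau(\xi)=\operatorname{Var}\xi$. Since $V_1'$ is nondecreasing and has mean zero, $(1-\tau(t))p(t)=\int_t^\infty V_1'p\ge0$.

For $0\le w\le1$, the bounded solution of Stein's equation $g'(t)-tg(t)=w(t)-\int w\phi$ has $|g'|\le2$. Therefore

$$\Big|Ew(\xi)-\int w\phi\Big|=\big|E[(1-\tau(\xi))g'(\xi)]\big|\le2(1-\operatorname{Var}\xi).\qquad∎$$

Call $Z=\sum_kZ_k$ an *exponential sum* if it has finitely many terms, each the exponential of an affine function. Draw $x\sim\gamma$, draw $k$ with probability $Z_k(x)/Z(x)$, and define

$$\eta(Z)=E\big(E[x_1|k]^2\big)=E\big(1-\operatorname{Var}(x_1|k)\big).$$

A product of exponential sums is understood to have one term for each pair of terms.

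**Lemma A.3.** *Let $Z$ and $Z^*$ be exponential sums with $\rho=Z^*/Z\le T$ on $R^n$. There is a measure $\Lambda$ of mass $\int\rho\,d\gamma$ such that, for all Borel $w$ with values in $[0,1]$,*

$$\int w(x_1)\rho\,d\gamma\le\int w\,(\Lambda*\phi)+4T\eta(Z).$$

*Proof.* Put $\alpha_k=Z_k/Z$ and $\rho_l=Z_l^*/Z$. Write $\alpha_k\,d\gamma=p_k\,d\nu_k$ and $\rho_l\alpha_k\,d\gamma=p_{lk}\,d\nu_{lk}$, where $\nu_k$ and $\nu_{lk}$ are probability measures. Lemma A.2 applies to $\nu_k$ with $\nabla^2V=\nabla^2\log Z$, and to $\nu_{lk}$ with $\nabla^2V=2\nabla^2\log Z$.

For a vector field $u$, let $\mathcal E(u)=|u-\iota|^2+\|\nabla u\|^2+u'(\nabla^2\log Z)u\ge0$. Use the same $u$ in (A.14) for every $l$:

$$\sum_lp_{lk}(1-\operatorname{Var}_{\nu_{lk}}x_1)\le2\int\mathcal E(u)\,\rho\,\alpha_k\,d\gamma\le2Tp_kE_{\nu_k}\mathcal E(u).$$

Take the infimum over $u$, apply (A.14) to $\nu_k$, and sum over $k$. This gives

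$$\sum_{l,k}p_{lk}(1-\operatorname{Var}_{\nu_{lk}}x_1)\le2T\eta(Z).$$

Let $\Lambda$ put mass $p_{lk}$ at $E_{\nu_{lk}}x_1$. Since $\rho\,d\gamma=\sum_{l,k}p_{lk}\,d\nu_{lk}$, the second part of Lemma A.2 gives the claim. ∎

An accurate approximation need not keep $\rho$ bounded everywhere. The last lemma removes this requirement.

**Lemma A.4.** *Let $Z$ and $Z^*$ be exponential sums, $\rho=Z^*/Z$ and $D>1$. There is a measure $\Lambda$ of mass at most $\int\rho\,d\gamma$ such that, for all Borel $w$ with values in $[0,1]$,*

$$\int w(x_1)1\{\rho\le D\}\rho\,d\gamma\le\int w\,(\Lambda*\phi)+8D^2\eta(Z^2)+\frac{11}{\log D}\int(1+x_1^2)\rho\,d\gamma .$$

*Proof.* For $T>0$ let $\chi=\rho^2/(T^2+\rho^2)$. Since $\int_0^\infty\chi\,dT=\pi\rho/2$, averaging with respect to $dT/T$ gives a $T\in[D,D^2]$ such that

$$T\int(1+x_1^2)\chi\,d\gamma\le\frac\pi{2\log D}\int(1+x_1^2)\rho\,d\gamma.\tag{A.15}$$

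Consider the exponential sum $\tilde Z=Z^2+(Z^*)^2/T^2$. We have

$$\rho(1-\chi)=Z^*Z/\tilde Z\le T/2,\qquad\rho1\{\rho\le D\}\le\rho(1-\chi)+T\chi .$$

By Lemma A.3, the integral to be bounded is at most

$$\int w\,(\Lambda*\phi)+2T\eta(\tilde Z)+T\int\chi\,d\gamma.\tag{A.16}$$

It remains to compare $\eta(\tilde Z)$ with $\eta(Z^2)$. A term chosen with probability $\tilde\alpha(x)$ contributes $(\int x_1\tilde\alpha\,d\gamma)^2/\int\tilde\alpha\,d\gamma$, which is at most $\int x_1^2\tilde\alpha\,d\gamma$. The terms of $(Z^*)^2/T^2$ have total probability $\chi$, so together they contribute at most $\int x_1^2\chi\,d\gamma$.

A term $a$ of $Z^2$ that has probability $\alpha_a$ under $Z^2$ has probability $\alpha_a(1-\chi)$ under $\tilde Z$. Put

$$p_a=\int\alpha_a\,d\gamma,\qquad m_a=p_a^{-1}\int x_1\alpha_a\,d\gamma,\qquad t_a=\int\alpha_a\chi\,d\gamma .$$

If $t_a\le p_a/2$, the Cauchy–Schwarz inequality bounds its contribution by

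$$\frac2{p_a}\Big(2p_a^2m_a^2+2t_a\int x_1^2\alpha_a\chi\,d\gamma\Big)\le4p_am_a^2+2\int x_1^2\alpha_a\chi\,d\gamma .$$

If $t_a>p_a/2$, its contribution is at most $\int x_1^2\alpha_a\,d\gamma\le p_am_a^2+p_a\le p_am_a^2+2t_a$. Here I use that the variance of $x_1$ given $a$ is at most one, by (A.14).

Summing over all terms,

$$\eta(\tilde Z)\le4\eta(Z^2)+3\int(1+x_1^2)\chi\,d\gamma .$$

Substitute this in (A.16), and use (A.15), $T\le D^2$ and $7\pi/2<11$. ∎
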